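\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\X}{\pmb{X}}
\newcommand{\Y}{\pmb{Y}}
\newcommand{\U}{\pmb{U}}
\newcommand{\V}{\pmb{V}}
\newcommand{\W}{\pmb{W}}
\newcommand{\x}{\pmb{x}}
\newcommand{\va}{\pmb{a}}
\newcommand{\vh}{\pmb{h}}
\newcommand{\vt}{\pmb{t}}
\newcommand{\vu}{\pmb{u}}
\newcommand{\veps}{\pmb{\varepsilon}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mA}{\mathscr{A}}
\newcommand{\mT}{\mathscr{T}}
\newcommand{\mQ}{\mathscr{Q}}
\newcommand{\mU}{\mathscr{U}}
\newcommand{\we}{\widetilde{w}}
\newcommand{\so}{\sigma_{\mathrm{odd}}}
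\DeclareMathOperator{\Var}{Var}

\title{Correlated Data in Adversarial Fake Detection:\\ Arithmetic Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Mendelson, Paouris and Vershynin~\cite{MPV}, an adversary sees a sample $\X$ and replaces it by $\X+r\vt(\X)$, with $\vt(\X)$ in a given set $\mT_n$. Huang~\cite{Huang} showed that when the coordinates of $\X$ are independent and
\[
\{-1,1\}^n\subset\mT_n\subset(2\Z+1)^n,
\]
a cosine test detects the fake far below the scale given by the focused width. We ask what the detectability radius of these sets is when the coordinates are correlated.

The answer is arithmetic. For Gaussian data with any well-conditioned covariance, we determine the radius up to a factor $1+o(1)$ in terms of short integer vectors with odd coordinate sum. For a stationary sequence it is asymptotic to $\pi\so/\sqrt{\log n}$, where $\so$ is the value of an integer version of Szeg\H{o}'s prediction problem. For an autoregression with Laplace innovations, even the order of the radius depends on the Diophantine nature of the coefficient $\alpha$: it is $n^{-1/4}$ for $\alpha=1/2$, it is $n^{-1/8}$ for $\alpha=1/\sqrt2$, and it is $\exp(-\Theta(\sqrt{\log n}))$ for $\alpha=1/3$. In all these cases a periodic test attains the radius, and the hypercube is as hard to detect as the whole odd grid.
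\end{abstract}

\section{Introduction}

Measurements from a signal or an image are seldom independent, and a forger who alters them has to respect their correlations. We study how much this helps a tester in the insider model of Mendelson, Paouris and Vershynin~\cite{MPV}, where the perturbation is chosen after the sample has been seen.

Let $\X$ be a random vector in $\R^n$ and let $\mT\subset\R^n$ be the set of tricks. A scale $r>0$ is \emph{detectable} if some measurable acceptance region $\mA$ satisfies
\begin{equation}\label{eq:detectable}
\Prob\{\X\in\mA\}\ge0.9,\qquad \Prob\{\X\in\mA-r\mT\}\le0.1.
\end{equation}
The \textbf{\textit{detectability radius}} $r_{\X}(\mT)$ is the supremum of the scales that are not detectable. For standard Gaussian data it was conjectured in~\cite{MPV} to be comparable to the \textbf{\textit{focused width}}
\[
\we_{\X}(\mT)=\inf_{\mU}\,\E\sup_{\vu\in\mU}\langle\X,\vu\rangle.
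\]
Here $\mU$ runs over the origin-symmetric sets that contain, for each $\vt\in\mT$, some $\vu$ with $\langle\vt,\vu\rangle\ge1$.

Huang~\cite{Huang} refuted this conjecture using the sets
\begin{equation}\label{eq:set}
\mQ_n:=\{-1,1\}^n\subset\mT_n\subset(2\Z+1)^n.
\end{equation}
Their focused width is of order $1$. However, every trick reverses the sign of $\sum_j\cos(\pi x_j/r)$, and this gives $r_{\X}(\mT_n)\lesssim1/\sqrt{\log n}$ for standard Gaussian data and $r_{\X}(\mT_n)\lesssim n^{-1/4}$ for product Laplace data. Earlier, Smirnov~\cite{Smirnov} had shown for standard Gaussian data and the hypercube that the scale $c/\sqrt{\log n}$ is detectable if $c>\pi$ and undetectable if $c<\pi/\sqrt2$. Both papers treat one coordinate at a time.

With correlated coordinates there are many more periodic tests to choose from. Call $\va\in\Z^n$ \emph{odd} if $\sum_ja_j$ is odd. For such a vector,
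\begin{equation}\label{eq:flip}
\cos\frac{\pi\langle\va,\x+r\vt\rangle}{r}=-\cos\frac{\pi\langle\va,\x\rangle}{r}
\qquad\text{for all }\vt\in(2\Z+1)^n,
\end{equation}
and $\langle\va,\X\rangle$ may be far more concentrated than any single coordinate. This suggests the following question. \emph{Which correlations help the tester against the sets~\eqref{eq:set}, and do periodic tests capture all of the gain?}

For Gaussian data the answer is given by the following quantities.

\begin{definition}
Let $\Sigma$ be positive definite and write $\|\va\|_\Sigma^2=\langle\va,\Sigma\va\rangle$. For $1\le k\le n$, the $k$-th \textbf{\textit{odd minimum}} of $\Sigma$ is
\[
\sigma_k=\min\Big\{\max_{i\le k}\|\va_i\|_\Sigma:\ \va_1,\dots,\va_k\text{ are odd and have disjoint supports}\Big\}.
\]
We set
\[
\tau(\Sigma)=\max_{1\le k\le n}\frac{\log k}{\sigma_k^2}.
\]
\end{definition}

\begin{theorem}\label{thm:main}
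Let $n\ge3$ and $\X\sim N(0,\Sigma)$, where $\Sigma$ has smallest eigenvalue $\lambda>0$ and condition number $\kappa$. For every $\mT_n$ satisfying~\eqref{eq:set},
\[
-\frac{\log(10\kappa)}{\lambda}\ \le\ \frac{\pi^2}{r_{\X}(\mT_n)^2}-\tau(\Sigma)\ \le\ \frac{C\log(\kappa\log n)}{\lambda},
\]
where $C$ is a universal constant.
\end{theorem}

The coordinate vectors give $\tau(\Sigma)\ge(\log n)/(\kappa\lambda)$. Hence
\[
r_{\X}(\mT_n)=(1+o(1))\frac{\pi}{\sqrt{\tau(\Sigma)}}
\qquad\text{whenever }\kappa=o\Big(\frac{\log n}{\log\log n}\Big).
\]
No decay of correlations is assumed. For $\Sigma=I$ the theorem closes the gap in~\cite{Smirnov}: the constant is $\pi$. Neither $\log\kappa$ nor $\log\log n$ can be dropped from the error terms; see Section~\ref{sec:proofmain}.

\begin{corollary}\label{cor:stationary}
Let $\X=(X_1,\dots,X_n)$ be taken from a centered stationary Gaussian sequence whose spectral density $\varphi$ is bounded and bounded away from zero. For all sets~\eqref{eq:set},
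\[
\lim_{n\to\infty}\sqrt{\log n}\ r_{\X}(\mT_n)=\pi\so,\qquad
\so^2:=\inf_{\substack{P\in\Z[z]\\ P(1)\text{ odd}}}\int_0^{2\pi}|P(e^{it})|^2\varphi(t)\,\frac{dt}{2\pi}.
\]
For the covariance $\E X_jX_{j+k}=\rho^{|k|}\cos(k\vartheta)$, with $0<\rho<1$ and $0\le\vartheta\le\pi$, one has $\so=1$ if $\vartheta\in\{0,\pi/2,\pi\}$. For every other $\vartheta$, one has $\so\to0$ as $\rho\to1$.
\end{corollary}

Szeg\H{o}'s problem minimizes the same integral over real polynomials with $P(0)=1$, and its value is the prediction error. The corollary shows that predictability alone does not help the tester. A nearly periodic signal of period $4$ hides the adversary as well as white noise does, while one of period $3$ exposes the adversary at an arbitrarily small fraction of that scale.

The proof of Theorem~\ref{thm:main} occupies Section~\ref{sec:main} and has three parts. The first extends Huang's test to odd vectors. The second shows that, below the threshold, $\X$ modulo $2r$ is almost invariant under the shift by $(r,\dots,r)$. The usual Fourier bound for lattice smoothing~\cite{MR} is not enough here, because vectors with even sum can keep $\X$ modulo $2r$ far from uniform. We first erase most coordinates at random, in the spirit of information percolation~\cite{PW}, so that the others split into small independent blocks. The third part shows that the adversary can realize this shift with steps $\pm r$ only.

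Section~\ref{sec:laplace} introduces correlation into Huang's Laplace model. There arithmetic changes the rate itself. For an autoregression with coefficient $\alpha$ we find three different rates, according as $\alpha$ is a fraction with odd sum of numerator and denominator, a typical irrational, or a quotient of two odd integers.

\section{Proof of Main Result}\label{sec:main}

By scaling we may assume $\lambda=1$, so that $I\preceq\Sigma\preceq\kappa I$. Then $\sigma_k\ge1$ and $\tau:=\tau(\Sigma)\le\log n$. Given a scale $r$, we write
\[
s=\pi^2/r^2,\qquad \Y=\pi\X/r\sim N(0,s\Sigma).
\]

\subsection{A Test Built from Odd Vectors}

Let $F$ be a linear combination of the cosines in~\eqref{eq:flip}, and let $\mA=\{F>0\}$. As in~\cite{Huang}, we have $\mA-r\mT_n=\{F<0\}$. Thus, for any distribution of $\X$,
\begin{equation}\label{eq:criterion}
\Prob\{F(\X)\le0\}\le0.1\quad\Longrightarrow\quad r\text{ is detectable}.
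\end{equation}

\begin{lemma}\label{lm:test}
If $s\le\tau-\log(10\kappa)$, then $r$ is detectable.
\end{lemma}

\begin{proof}
Choose $k$ attaining $\tau$ and vectors $\va_1,\dots,\va_k$ attaining $\sigma=\sigma_k$. Put $c_{ij}=\langle\va_i,\Sigma\va_j\rangle$ and
\[
F(\x)=\sum_{i=1}^ke^{sc_{ii}/2}\cos\frac{\pi\langle\va_i,\x\rangle}{r}.
\]
The Gaussian characteristic function gives
\[
\E F(\X)=k,\qquad \Var F(\X)=\sum_{i,j}\big(\cosh(sc_{ij})-1\big).
\]
Since $|c_{ij}|\le\sigma^2$ and $(\cosh t-1)/t^2$ increases with $|t|$, each term is at most $c_{ij}^2\sigma^{-4}e^{s\sigma^2}$. The vectors $\va_j$ are orthogonal and $\|\va_j\|_2\le\sigma$, so Bessel's inequality gives
\[
\sum_jc_{ij}^2\le\sigma^2\|\Sigma\va_i\|_2^2\le\kappa\sigma^4.
\]
By Chebyshev's inequality, $\Prob\{F(\X)\le0\}\le\kappa e^{s\sigma^2}/k$. This is at most $0.1$, because $s\sigma^2\le\log k-\log(10\kappa)$.
\end{proof}

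\subsection{Fractional Parts}

Give the torus $(\R/2\pi\Z)^n$ its uniform probability measure, and let $\vh=(\pi,\dots,\pi)$. If a random vector $\Y$, reduced modulo $2\pi$, has density $f$, we define its \emph{overlap} by
\[
\omega(\Y)=\int\min\{f(\x),f(\x+\vh)\}\,d\x.
\]
Thus $1-\omega(\Y)$ is the total variation distance between $\Y$ and $\Y+\vh$ modulo $2\pi$. It follows that $\omega$ is concave under mixtures, does not decrease when an independent vector is added, and is unchanged when independent uniform coordinates are appended. In particular, for centered Gaussian vectors it is monotone in the covariance. The empty vector has overlap $1$.

The law $N(0,u)$ modulo $2\pi$ has density $\theta_u(x)=\sum_{m\in\Z}e^{-um^2/2}e^{imx}$. For $u\ge4$,
\begin{equation}\label{eq:theta}
\max\{|\theta_u-1|,|\theta_u'|\}\le2\sum_{m\ge1}me^{-um/2}\le3e^{-u/2}\le\tfrac12.
\end{equation}
In the rest of this section $L=C_0\kappa\log n$, where $C_0$ is a sufficiently large universal constant.

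\begin{lemma}\label{lm:overlap}
If $s=\tau+34\log L$, then $\omega(\Y)\ge0.7$.
\end{lemma}

We need to know that a sparse random principal submatrix of $\Sigma$ is almost block diagonal. The norm estimate below follows the standard decoupling approach to random submatrices; see~\cite{TroppSub}.

\begin{fact}\label{fact:blocks}
Let $S\subset\{1,\dots,n\}$ contain each index independently with probability $\delta=3L^{-15}$. With probability at least $0.8$, the set $S$ has a partition into blocks $B$ of size at most $L$ such that
\[
\Sigma_{SS}\succeq(1-2/L)\bigoplus_B\Sigma_{BB}.
\]
\end{fact}

\begin{proof}
Call an entry of $\Sigma$ large if its absolute value exceeds $L^{-3}$. All diagonal entries are large. Each row has Euclidean norm at most $\kappa\le L$. It therefore has at most $L^8$ large entries, and their absolute values sum to at most $L^5$. Let $H$ be obtained from $\Sigma$ by replacing the large entries by $0$. Then $\|H\|\le2L^5$.

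Join two indices if the corresponding entry is large, and let the blocks be the components of the graph induced on $S$. Counting spanning trees shows that the whole graph has at most $n(4L^8)^m$ connected sets of size $m$. For $m=\lceil\log n\rceil\le L$, the probability that $S$ contains one of them is at most $n(12L^{-7})^m\le0.1$.

We use the matrix Chernoff inequality~\cite[Theorem~5.1.1]{Tropp} in the following form. If $M_j$ are independent positive semidefinite $n\times n$ matrices with $\|M_j\|\le R$, then
\[
\E\Big\|\sum_jM_j\Big\|\le2\Big\|\sum_j\E M_j\Big\|+R\log n.
\]
Let $S'$ be an independent copy of $S$. Apply the inequality first to $H_{SS'}H_{SS'}^{\top}$, a sum of rank one matrices, conditionally on $S$. Then apply it to the diagonal matrices $1_{\{i\in S\}}\operatorname{diag}(H_{i1}^2,\dots,H_{in}^2)$. This gives
\begin{align*}
\E\|H_{SS'}\|^2
&\le2\delta\|H\|^2+\log n\cdot\E\max_j\sum_{i\in S}H_{ij}^2\\
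&\le2\delta\|H\|^2+\log n\,\big(2\delta\|H\|^2+L^{-6}\log n\big)\le49L^{-4}.
\end{align*}
Since $H$ has zero diagonal, $H_{SS}=4\,\E_JH_{S\cap J,\,S\setminus J}$, where $J$ is a uniformly random subset and submatrices are padded with zeros. For fixed $J$, the matrix on the right is distributed as a submatrix of $H_{SS'}$. Hence $\E\|H_{SS}\|\le28L^{-2}$, and $\|H_{SS}\|\le1/L$ with probability at least $0.9$.

On this event $\Sigma_{SS}-\bigoplus_B\Sigma_{BB}=H_{SS}-\bigoplus_BH_{BB}$ has norm at most $2/L$. The claim follows because $\bigoplus_B\Sigma_{BB}\succeq I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:overlap}]
Let $u=30\log L$. Since $s\Sigma\succeq(s-u)\Sigma+uI$, we have $\omega(\Y)\ge\omega(\U+\W)$ for independent $\U\sim N(0,(s-u)\Sigma)$ and $\W\sim N(0,uI)$. By~\eqref{eq:theta}, $\theta_u\ge1-\delta$. So each $W_j$ modulo $2\pi$ is uniform with probability $1-\delta$, and has some other law with probability $\delta$. Conditioning on the set $S$ where the second case occurs, we obtain
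\begin{equation}\label{eq:erase}
\omega(\Y)\ge\E_S\,\omega(\U_S).
\end{equation}

Fix $S$ with a partition as in Fact~\ref{fact:blocks}, and let $s'=\tau+3\log L$. Since $\tau\le L$, we have $(s-u)(1-2/L)\ge s'$. Thus $\omega(\U_S)$ is at least the overlap of the product of the laws $N(0,s'\Sigma_{BB})$. Modulo $2\pi$, the factor indexed by $B$ has density
\[
f_B(\x)=\sum_{\va\in\Z^B}e^{-s'\|\va\|_\Sigma^2/2}e^{i\langle\va,\x\rangle}.
\]
By~\eqref{eq:theta} and $|B|\le L$,
\begin{equation}\label{eq:blocksum}
\sum_{\va\in\Z^B}L^{-3\|\va\|_2^2/2}\le(1+3L^{-3/2})^L\le\tfrac32.
\end{equation}
In particular $f_B\ge1/2$. Let $v_B$ be the minimum of $\|\va\|_\Sigma^2$ over odd $\va\in\Z^B$. The shift by $\vh$ changes only the signs of the odd Fourier coefficients. Parseval's identity and~\eqref{eq:blocksum} therefore give
\begin{align*}
\int\Big(\sqrt{f_B(\x)}-\sqrt{f_B(\x+\vh)}\Big)^2d\x
&\le\frac12\int\big(f_B(\x)-f_B(\x+\vh)\big)^2d\x\\
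&=2\sum_{\va\in\Z^B\text{ odd}}e^{-\tau\|\va\|_\Sigma^2}L^{-3\|\va\|_\Sigma^2}
\le3L^{-3/2}e^{-\tau v_B}.
\end{align*}
The blocks are disjoint, so the $k$-th smallest of the numbers $v_B$ is at least $\sigma_k^2$. By the definition of $\tau$,
\[
\sum_Be^{-\tau v_B}\le\sum_{k\le n}\frac1k\le2L.
\]
The squared Hellinger distance $\int(\sqrt f-\sqrt g)^2$ is subadditive on products and dominates the squared total variation distance. Hence $(1-\omega(\U_S))^2\le6L^{-1/2}\le0.01$. Now~\eqref{eq:erase} gives $\omega(\Y)\ge0.8\cdot0.9$.
\end{proof}

\subsection{From the Odd Grid to the Hypercube}

A large overlap defeats periodic tests. To defeat all tests using only $\mQ_n$, we couple the laws of $\Y$ on different cosets. For a vector $\Y$ with positive density, let $P_{\x}$ be its conditional law given $\Y\equiv\x$ modulo $2\pi$. The next statement does not use Gaussianity.

\begin{fact}\label{fact:reduction}
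Let $\eta\ge0$ be a measurable function on the torus. Suppose that for each $\x$ there is a coupling $(\V,\V')$ of $P_{\x}$ and $P_{\x+\vh}$ with
\begin{equation}\label{eq:coupling}
\Prob\{\V'-\V\notin\pi\mQ_n\}\le\eta(\x)+\eta(\x+\vh).
\end{equation}
If $\omega(\Y)-2\E\eta(\Y)>0.2$, then $r$ is not detectable for any $\mT_n$ satisfying~\eqref{eq:set}.
\end{fact}

\begin{proof}
Let $\mA$ be an acceptance region, rescaled by $\pi/r$. If $\V'\in\mA$ and $\V'-\V\in\pi\mQ_n$, then $\V\in\mA-\pi\mT_n$. Therefore
\[
P_{\x+\vh}(\mA^c)+P_{\x}(\mA-\pi\mT_n)\ge1-\eta(\x)-\eta(\x+\vh).
\]
Multiply by $\min\{f(\x),f(\x+\vh)\}$ and integrate. We get
\[
\Prob\{\Y\notin\mA\}+\Prob\{\Y\in\mA-\pi\mT_n\}\ge\omega(\Y)-2\E\eta(\Y)>0.2,
\]
so~\eqref{eq:detectable} fails.
\end{proof}

\begin{lemma}\label{lm:cube}
If $\Y\sim N(0,s\Sigma)$ and $s\ge8$, then~\eqref{eq:coupling} holds with a function $\eta$ such that
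\[
\E\eta(\Y)\le3\kappa se^{-s/4}\sqrt{\log(2n)}.
\]
\end{lemma}

The proof represents $P_{\x}$ as a coordinatewise rounding of a continuous vector, as in Peikert's sampler~\cite{Peikert}. It then couples the continuous vectors by Langevin diffusions with a common noise, a device used for $W_\infty$ bounds in~\cite{KMP}.

\begin{proof}
Write $\Y=\U+\W$ with independent $\W\sim N(0,\frac s2I)$ and $\U\sim N(0,K)$, where $K=s\Sigma-\frac s2I$. Given $\Y\equiv\x$, the vector $\U$ has a law $\mu_{\x}$ whose density with respect to $N(0,K)$ is proportional to $e^{\Phi_{\x}}$, where
\[
\Phi_{\x}(\vu)=\sum_j\log\theta_{s/2}(x_j-u_j).
\]
Given also $\U=\vu$, the coordinates $Y_j$ are independent, and $Y_j$ has weights proportional to $e^{-(y-u_j)^2/s}$ on $x_j+2\pi\Z$. Define
\[
\eta(\x)=\frac1\pi\int\|K\nabla\Phi_{\x}\|_\infty\,d\mu_{\x}.
\]

The diffusion
\[
d\U_t=\big(-\U_t+K\nabla\Phi_{\x}(\U_t)\big)dt+\sqrt{2K}\,d\pmb{B}_t
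\]
has Lipschitz drift and preserves $\mu_{\x}$. Run it from $\mu_{\x}$, and run its analogue $\U'_t$ for $\x+\vh$ from $\mu_{\x+\vh}$, with the same Brownian motion. Then
\[
\U_t-\U_t'=e^{-t}(\U_0-\U_0')+\int_0^te^{v-t}\big(K\nabla\Phi_{\x}(\U_v)-K\nabla\Phi_{\x+\vh}(\U_v')\big)dv.
\]
Take norms, use stationarity, and pass to a weak limit along a sequence $t\to\infty$. This gives a coupling $(\U,\U')$ of $\mu_{\x}$ and $\mu_{\x+\vh}$ with $\E\|\U-\U'\|_\infty\le\pi\eta(\x)+\pi\eta(\x+\vh)$. So $\|\U-\U'\|_\infty\le\pi$ except with probability $\eta(\x)+\eta(\x+\vh)$.

Given $(\U,\U')$, generate $V_j$ and $V_j'$ from their conditional laws by the quantile coupling, independently over $j$. The variables $V_j-\pi$, $V_j'$ and $V_j+\pi$ are discrete Gaussians on one coset, with centers $U_j-\pi$, $U_j'$ and $U_j+\pi$. If $|U_j-U_j'|\le\pi$, these centers are in increasing order. The likelihood ratios are then monotone, so the three laws are stochastically ordered and $|V_j'-V_j|\le\pi$. This difference is an odd multiple of $\pi$, which proves~\eqref{eq:coupling}.

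Finally, $\pi\E\eta(\Y)=\E\|K\pmb{\xi}\|_\infty$, where $\xi_j=(\theta_{s/2}'/\theta_{s/2})(W_j)$. These variables are independent and symmetric, and $|\xi_j|\le6e^{-s/4}$ by~\eqref{eq:theta}. The rows of $K$ have Euclidean norm at most $\kappa s$. The subgaussian maximal inequality gives $\E\|K\pmb{\xi}\|_\infty\le6\kappa se^{-s/4}\sqrt{2\log(2n)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

Lemma~\ref{lm:test} gives the left inequality. For the right one, take $s=\tau+34\log L$. Then $\omega(\Y)\ge0.7$ by Lemma~\ref{lm:overlap}. Since $se^{-s/4}\le8e^{-s/8}\le8L^{-4}$, Lemma~\ref{lm:cube} gives $\E\eta(\Y)\le24L^{-3}\le0.1$. By Fact~\ref{fact:reduction}, the scale $\pi/\sqrt s$ is not detectable. Hence $\pi^2/r_{\X}(\mT_n)^2\le\tau+34\log L$. \qed

\medskip
Two examples show that the error terms are needed. For $\Sigma=I+\pmb{1}\pmb{1}^{\top}$ we have $\kappa=n+1$ and $\tau=\frac12\log n$. The single trick $\pmb{1}$ is undetectable at $r=1$, so the error is of order $\log\kappa$.

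For the diagonal matrix with $\Sigma_{jj}=\max\{1,2\log j/\log n\}$ we have $\kappa=2$ and $\tau=\frac12\log n$. The statistic $\sum_je^{-s\Sigma_{jj}/2}\cos Y_j$ has mean $M=\sum_je^{-s\Sigma_{jj}}$ and variance at most $M$. For $s\ge\tau$ we have $M\ge e^{-2(s-\tau)}\sum_{\sqrt n\le j\le n}1/j$. So this test succeeds for all $s\le\tau+\frac12\log\log n-C$.

\subsection{Proof of Corollary~\ref{cor:stationary}}

The eigenvalues of $\Sigma$ lie between $\inf\varphi$ and $\sup\varphi$, so the error in Theorem~\ref{thm:main} is $O(\log\log n)$. Since $\sigma_k\ge\so$, we have $\tau\le(\log n)/\so^2$. Conversely, an odd vector $\va$ supported on $m$ consecutive indices has $\lfloor n/m\rfloor$ disjoint translates, so $\tau\ge\log\lfloor n/m\rfloor/\|\va\|_\Sigma^2$. Hence $\tau/\log n\to\so^{-2}$.

Now take the covariance $\rho^{|k|}\cos(k\vartheta)$. Its spectral density is an average of two Poisson kernels, and $\so\le1$. If $\vartheta=0$, cut $\Z$ into intervals by deleting each edge independently with probability $1-\rho$. For odd $\va$,
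\[
\|\va\|_\Sigma^2=\E\sum_{\text{intervals }J}\Big(\sum_{j\in J}a_j\Big)^2\ge1,
\]
because some interval has an odd sum. The case $\vartheta=\pi$ follows on replacing $a_j$ by $(-1)^ja_j$. If $\vartheta=\pi/2$, the even and odd indices carry independent sequences with covariance $(-\rho^2)^{|k|}$, and the restriction of $\va$ to one of them is odd.

For any other $\vartheta$, one of the polynomials $P=1\pm z+z^2$ has $|P(e^{i\vartheta})|=|2\cos\vartheta\pm1|<1$. The coefficient vector of $P^m$ is odd, and its variance tends to $|P(e^{i\vartheta})|^{2m}$ as $\rho\to1$. Since $m$ is arbitrary, $\so\to0$. \qed

\section{Non-Gaussian Data: A Diophantine Trichotomy}\label{sec:laplace}

In Corollary~\ref{cor:stationary}, correlation affects only the constant in front of $1/\sqrt{\log n}$. For Laplace data its effect is much larger. Fix $\alpha\in(-1,1)$ and let
\begin{equation}\label{eq:ar}
X_0=0,\qquad X_j=\alpha X_{j-1}+Z_j\quad(1\le j\le n),
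\end{equation}
where the $Z_j$ are independent with density $\frac12e^{-|z|}$. Their characteristic function is $1/(1+t^2)$. Up to scaling, $\alpha=0$ is the Laplace model of~\cite{Huang}. We write $\|x\|_{\Z}$ for the distance from $x$ to $\Z$. In this section constants may depend on $\alpha$ and on the exponent $\nu$ below.

\begin{theorem}\label{thm:laplace}
Let $\X=(X_1,\dots,X_n)$ be given by~\eqref{eq:ar}, and let $\mT_n$ satisfy~\eqref{eq:set}. Then $\we_{\X}(\mT_n)\asymp1$, and the following hold for all large $n$.
\begin{enumerate}
\item[(i)] If $\alpha=p/q$ with $p+q$ odd, then $r_{\X}(\mT_n)\asymp n^{-1/4}$.
\item[(ii)] If $\inf_{q\ge1}q^\nu\|q\alpha\|_{\Z}>0$ for some $\nu\in[1,2]$, then
\[
n^{-\nu/(4\nu+4)}\lesssim r_{\X}(\mT_n)\lesssim n^{-1/(4\nu+4)}.
\]
\item[(iii)] If $\alpha=p/q$ with $p$ and $q$ both odd, then $\log\big(1/r_{\X}(\mT_n)\big)\asymp\sqrt{\log n}$.
\end{enumerate}
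\end{theorem}

\begin{corollary}\label{cor:eighth}
If $\alpha$ is a quadratic irrational, then $r_{\X}(\mT_n)\asymp n^{-1/8}$. For almost every $\alpha$, and for every algebraic irrational $\alpha$, one has $r_{\X}(\mT_n)=n^{-1/8+o(1)}$.
\end{corollary}

The proof has the same three parts as before. We keep the notation $\Y=\pi\X/r$, and we take $q\ge1$ throughout.

\subsection{Periodic Tests}

\begin{lemma}\label{lm:ltest}
The upper bounds on $r_{\X}(\mT_n)$ in Theorem~\ref{thm:laplace} hold.
\end{lemma}

\begin{proof}
We first claim that, for suitable constants $c_1<1<C_1$ and large $n$, the scale $r$ is detectable whenever there are integers $p,q$ with
\begin{equation}\label{eq:pq}
p+q\text{ odd},\qquad|q\alpha-p|\le c_1r,\qquad r\ge C_1qn^{-1/4}.
\end{equation}
We apply~\eqref{eq:criterion} to
\[
F(\x)=\sum_{j=2}^n\cos\frac{\pi(qx_j-px_{j-1})}{r}.
\]
Since $qX_j-pX_{j-1}=qZ_j+(q\alpha-p)X_{j-1}$, the $j$-th term of $F(\X)$ has conditional mean $\beta D_j$ given the past, where
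\[
\beta=(1+\pi^2q^2/r^2)^{-1},\qquad D_j=\cos\frac{\pi(q\alpha-p)X_{j-1}}{r}.
\]
As $\E X_j^2\le2/(1-\alpha^2)$, a small $c_1$ ensures $\E(1-D_j)\le0.01$. By Markov's inequality, $\sum_jD_j\ge(n-1)/2$ with probability at least $0.98$. The martingale $F(\X)-\beta\sum_jD_j$ has variance at most $n-1$. Hence
\[
\Prob\{F(\X)\le0\}\le0.02+\frac{4}{\beta^2(n-1)}\le0.1
\]
when $C_1$ and $n$ are large. This proves the claim, and with it case~(i).

In case~(ii), let $p_k/q_k$ be the convergents of $\alpha$ and put $r'=\min\{r,1\}$. Take the first $k\ge0$ with $q_{k+1}\ge1/(c_1r')$. Both $(p_k,q_k)$ and $(p_{k+1},q_{k+1})$ satisfy $|q\alpha-p|<1/q_{k+1}\le c_1r$. One of them has odd sum, since $p_kq_{k+1}-p_{k+1}q_k=\pm1$. Moreover,
\[
q_k\le q_{k+1}<1/\|q_k\alpha\|_{\Z}\le Cq_k^\nu\le C(r')^{-\nu}.
\]
So~\eqref{eq:pq} can be met for every $r\ge Cn^{-1/(4\nu+4)}$.

In case~(iii) we use Huang's test $F(\x)=\sum_j\cos(\pi x_j/r)$. Each term of $F(\X)$ has mean at least
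\[
\prod_{k\ge0}(1+\pi^2\alpha^{2k}/r^2)^{-1}\ge\exp\big(-C\log^2(2+1/r)\big).
\]
As a function of each $Z_j$, the sum is $(C/r)$-Lipschitz, so the Efron--Stein inequality gives $\Var F(\X)\le Cn/r^2$. By Chebyshev's inequality, every $r\ge e^{-c\sqrt{\log n}}$ is detectable.
\end{proof}

\subsection{Fractional Parts}

\begin{lemma}\label{lm:loverlap}
Let $c>0$ be small enough. In cases (i), (ii) and (iii) respectively, let
\[
r=cn^{-1/4},\qquad r=cn^{-\nu/(4\nu+4)},\qquad r=q^{-4\lceil\sqrt{\log n}\rceil}.
\]
Then $\omega(\Y)\ge0.7$ for all large $n$.
\end{lemma}

\begin{proof}
In the first two cases we use
\[
1-\omega(\Y)\le\int|f-1|\le\Big(\int f^2-1\Big)^{1/2}.
\]
For $\va\in\Z^n$ we have $\langle\va,\X\rangle=\sum_jb_jZ_j$, where $b_j=a_j+\alpha b_{j+1}$ and $b_j=0$ for $j>n$. By Parseval's identity,
\begin{equation}\label{eq:paths}
\int f^2=\sum_{\va\in\Z^n}\prod_{j=1}^nw(b_j),\qquad w(b)=(1+\pi^2b^2/r^2)^{-2}.
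\end{equation}
Call $j$ large if $|b_j|\ge1/2$, and small otherwise. Given $b_{j+1}$, at most one value of $a_j$ makes $j$ small, and its weight $w(b_j)$ is at most $1$. The values that make $j$ large have total weight at most $2(r/\pi)^4\sum_{m\ge0}(m+\frac12)^{-4}\le r^4$.

\smallskip
\emph{Case (i).} Summing over $a_1,a_2,\dots,a_n$ in this order gives $\int f^2\le(1+r^4)^n$, which suffices.

\smallskip
\emph{Case (ii).} Call a large index $j\ge3$ isolated if no other large index is within distance $4$ of it. The windows $\{j-2,\dots,j+2\}$ of the isolated indices are disjoint.

Let $j$ be isolated and put $m=a_j$. Then $m\ne0$ and $|b_j|\ge|m|/2$. If $i$ and $i+1$ are both small, then $b_i=\alpha b_{i+1}$. Hence $b_{j+1}=\alpha b_{j+2}$ and $b_{j-2}=\alpha b_{j-1}$. Also $b_{j-1}-\alpha^2b_{j+1}\equiv m\alpha$ modulo $1$, so one of $|b_{j-1}|$ and $|b_{j+1}|$ is at least $\|m\alpha\|_{\Z}/2$. Thus two of the four small values in the window have modulus at least $|\alpha|\,\|m\alpha\|_{\Z}/2$, and
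\begin{equation}\label{eq:window}
\prod_{|i-j|\le2}w(b_i)\le\frac{Cr^4}{m^4}\min\Big\{1,\frac{r}{\|m\alpha\|_{\Z}}\Big\}^8.
\end{equation}

For $M\le m<2M$, the points $m\alpha$ modulo $1$ are at distance $\gtrsim M^{-\nu}$ from each other and from $0$. With $t_M=rM^\nu$, it follows that
\[
\sum_{M\le m<2M}\min\Big\{1,\frac{r}{\|m\alpha\|_{\Z}}\Big\}^8\le C\sum_{i\ge1}\min\{1,t_M/i\}^8\le C\min\{t_M^8,t_M\}.
\]
We have $M^{-4}=r^{4/\nu}t_M^{-4/\nu}$ and $1<4/\nu<8$. Summing over dyadic $M$ shows that the right side of~\eqref{eq:window} has sum at most $\delta:=Cr^{4+4/\nu}$ over $m\ne0$.

Fix the set $J$ of large indices. Replace the weight of each window by the bound~\eqref{eq:window}, which depends only on $a_j$, and sum over $a_1,a_2,\dots,a_n$ in this order. The contribution of $J$ to~\eqref{eq:paths} is then at most a product, with a factor $\delta$ for each isolated index and a factor $r^4$ for each other index of $J$.

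Split $J$ into maximal clusters whose consecutive gaps are at most $4$. A cluster of size one is an isolated index, unless it is $\{1\}$ or $\{2\}$. There are at most $4^{k-1}$ clusters of size $k$ with a given least element. Therefore
\[
\int f^2\le(1+r^4)^2\Big(1+\delta+\sum_{k\ge2}4^{k-1}r^{4k}\Big)^n\le\exp\big(2r^4+Cnr^{4+4/\nu}\big).
\]
This is close to $1$ when $c$ is small.

\smallskip
\emph{Case (iii).} Here $q\ge3$. Let $k=\lceil\sqrt{\log n}\rceil$, so that $r=q^{-4k}$. Write $Z_j=\sqrt{2E_j}\,g_j$, with independent standard exponential variables $E_j$ and standard Gaussian variables $g_j$. Call $j$ good if $E_j\ge r$, and bad otherwise. With probability at least $1-r-nr^k=1-o(1)$, the index $1$ is good and there are no $k$ consecutive bad indices. Condition on such values of the $E_j$.

Cut $\{1,\dots,n\}$ into intervals, each made of a good index and the bad ones that follow it. An interval $B$ has length $m\le k$. Let $\vt_B$ vanish outside $B$, and let its entries on $B$ be the odd integers
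\[
q^{m-1},\ pq^{m-2},\ \dots,\ p^{m-1}.
\]
Each entry is $\alpha$ times the previous one. So adding $r\vt_B$ to $\X$ changes the innovations only at the first index of $B$ and at the first index of the next interval, if there is one. These indices are good, and each change is at most $rq^k$. Hence $\pmb{g}$ is shifted by a vector $\pmb{v}\ne0$ with $\|\pmb{v}\|_2^2\le rq^{2k}=q^{-2k}$.

Splitting off the component of $\pmb{g}$ along $\pmb{v}$, we can write $\Y=\Y'+\zeta\vt_B$, where $\zeta\sim N(0,\pi^2/\|\pmb{v}\|_2^2)$ is independent of $\Y'$. By~\eqref{eq:theta}, adding $\pi\vt_B$ changes the law of $\Y$ modulo $2\pi$ by at most $3\exp(-q^{2k}/2)$ in total variation. Since $\sum_B\pi\vt_B\equiv\vh$, the triangle inequality shows that the conditional overlap is at least $1-3n\exp(-q^{2k}/2)=1-o(1)$. By concavity, $\omega(\Y)\to1$.
\end{proof}

\subsection{From the Odd Grid to the Hypercube}

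\begin{lemma}\label{lm:lcube}
There are $r_0,c_0>0$ such that, for all $n$ and all $r\le r_0$, condition~\eqref{eq:coupling} holds with the constant function $\eta=ne^{-c_0/r}$.
\end{lemma}

We work at the scale of $\X$. Fix cosets $\Lambda_1,\dots,\Lambda_n$ of $2r\Z$ and define
\[
G_{n+1}=1,\qquad G_j(x)=\sum_{y\in\Lambda_j}e^{-|y-x|}G_{j+1}(\alpha y)\quad(x\in\R).
\]
Conditioned on $X_j\in\Lambda_j$ for all $j$, the process is a Markov chain $(y_j)$ with $y_0=0$. Given $x=\alpha y_{j-1}$, the law of $y_j$ is
\begin{equation}\label{eq:transition}
\mu(y)=e^{-|y-x|}G_{j+1}(\alpha y)/G_j(x),\qquad y\in\Lambda_j.
\end{equation}
The point is that conditioning on the future distorts this step only at order $r^2$.

\begin{fact}\label{fact:message}
For $r\le1$ and all $j,x,x'$,
\[
|\log G_j(x)-\log G_j(x')|\le Cr^2(1+|x-x'|).
\]
\end{fact}

\begin{proof}
Let $\ell_j$ be the piecewise linear interpolant of $\log G_j$ with nodes $\Lambda_j$, and let $\ell_{n+1}=0$. Between two nodes, $G_j''=G_j$ and $|G_j'|\le G_j$, so $0\le(\log G_j)''\le1$. Thus
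\begin{equation}\label{eq:interpolant}
|\log G_j-\ell_j|\le r^2/2.
\end{equation}
It remains to show that the Lipschitz constant $\beta_j$ of $\ell_j$ is $O(r^2)$.

Fix $x$, let $\mu$ be given by~\eqref{eq:transition}, and put $R(y)=e^{|y-x|-|y-x-2r|}$. Then $G_j(x+2r)/G_j(x)=\int R\,d\mu$. Let $\mu_0$ be the probability measure on $\Lambda_j$ proportional to $e^{-|y-x|+\ell_{j+1}(\alpha y)}$. Shifting the summation variable by $2r$ gives
\[
\Big|\log\int R\,d\mu_0\Big|=\Big|\log\int e^{\ell_{j+1}(\alpha y+2\alpha r)-\ell_{j+1}(\alpha y)}\,d\mu_0(y)\Big|\le2r|\alpha|\beta_{j+1}.
\]
We have $e^{-2r}\le R\le e^{2r}$, and $d\mu/d\mu_0=1+O(r^2)$ by~\eqref{eq:interpolant}. So $\int R\,d\mu-\int R\,d\mu_0=\int(R-1)\,d(\mu-\mu_0)=O(r^3)$. Consequently $\beta_j\le|\alpha|\beta_{j+1}+Cr^2$, and backward induction gives $\beta_j\le Cr^2/(1-|\alpha|)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:lcube}]
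By Fact~\ref{fact:message}, the law~\eqref{eq:transition} is proportional to weights
\[
m(y)=2r\exp\big(-|y-x|+O(r^2(1+|y-x|))\big).
\]
Let $v\in\Lambda_j+r$ with $v\ge x-r$. For $\gamma>0$,
\[
\sum_{y\in\Lambda_j,\ y>v}2re^{-\gamma|y-x|}=\frac{r}{\sinh(\gamma r)}\,e^{-\gamma(v-x)}.
\]
Taking $\gamma=1\pm Cr^2$, we obtain for small $r$ that
\[
\sum_{y>v}m(y)=\exp\big(-(v-x)+O(r^2(1+|v-x|))\big).
\]
The mirror formula holds for $\sum_{y<v}m(y)$ when $v\le x+r$. Adding the two at a point $v$ with $|v-x|\le r$ shows that the total mass is $2+O(r^2)$. Hence, if $\Psi$ is the distribution function of $Z_1$,
\begin{equation}\label{eq:cdf}
\mu\big((-\infty,v)\big)=\Psi\big(v-x+O(r^2(1+|v-x|))\big)\qquad\text{for all }v\in\Lambda_j+r.
\end{equation}

Generate the chain from fresh independent Laplace variables $\zeta_j$, by letting $y_j$ be the $\Psi(\zeta_j)$-quantile of $\mu$. Applying~\eqref{eq:cdf} at $v=y_j\pm r$ gives $|y_j-x-\zeta_j|\le r+Cr^2(1+|y_j-x|)$. For small $r$ this implies
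\[
|y_j-\alpha y_{j-1}-\zeta_j|\le r+C'r^2(1+|\zeta_j|).
\]
Generate the chain $(y_j')$ for the cosets $\Lambda_j+r$ from the same variables. Then
\[
|y_j-y_j'|\le|\alpha|\,|y_{j-1}-y_{j-1}'|+2r+2C'r^2(1+|\zeta_j|).
\]
Except with probability $ne^{-c_0/r}$, all $|\zeta_j|$ are at most $c_0/r$. For small $c_0$ and $r_0$, the last term is then less than $(1-|\alpha|)r$. So $|y_{j-1}-y_{j-1}'|\le r$ implies $|y_j-y_j'|<3r$. Since $y_j-y_j'$ is an odd multiple of $r$, it equals $\pm r$. The lemma follows by induction on $j$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:laplace} and Corollary~\ref{cor:eighth}}

At each scale in Lemma~\ref{lm:loverlap} we have $\omega(\Y)\ge0.7$ and $ne^{-c_0/r}\to0$. By Lemma~\ref{lm:lcube} and Fact~\ref{fact:reduction}, these scales are not detectable. Together with Lemma~\ref{lm:ltest}, this proves (i), (ii) and (iii).

For the focused width we adapt the argument of~\cite{Huang}. The choice $\mU=n^{-1}\mQ_n$ gives $\we_{\X}(\mT_n)\le\max_j\E|X_j|\le1/(1-|\alpha|)$. Conversely, let $h$ be the support function of an admissible set $\mU$, so that $h\ge1$ on $\mQ_n$. Write $\X=M\pmb{Z}$, where $M=(I-\alpha D)^{-1}$ and $D\x=(0,x_1,\dots,x_{n-1})$. A uniformly random sign vector satisfies $\veps=M\veps-\alpha MD\veps$. Since $\E|Z_j|=1$, Jensen's inequality gives
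\[
\E h(MD\veps)\le\E h(M\veps)\le\E h(\X).
\]
Hence $1\le\E h(\veps)\le2\E h(\X)$, and $\we_{\X}(\mT_n)\ge1/2$. \qed

\medskip
The hypothesis of~(ii) holds with $\nu=1$ for quadratic irrationals, by Liouville's inequality. It holds with every $\nu>1$ for almost every $\alpha$, by the Borel--Cantelli lemma, and for every algebraic irrational, by Roth's theorem~\cite{Roth}. This proves Corollary~\ref{cor:eighth}. \qed

\section{Summary}

We have found the detectability radius of every set between the hypercube and the odd grid in two correlated models. For well-conditioned Gaussian data it is asymptotic to $\pi\min_{k\ge2}\sigma_k/\sqrt{\log k}$. For a Laplace autoregression, each of the rates $n^{-1/4}$, $n^{-1/8}$ and $\exp(-\Theta(\sqrt{\log n}))$ occurs on a dense set of coefficients, while the focused width stays of order $1$.

The same mechanism is at work in both models. With steps $\pm r$ alone, the adversary can reproduce the conditional law of the sample given its fractional parts. The fractional parts are then essentially the only evidence left, and only their odd Fourier coefficients register the attack.

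Several cases remain open. Theorem~\ref{thm:main} does not determine the radius when the covariance is badly conditioned, and Corollary~\ref{cor:stationary} excludes spectral densities with zeros. In Theorem~\ref{thm:laplace}, we have not found the constant in~(iii), nor the rate for irrational $\alpha$ with irrationality exponent greater than $2$.

\begin{thebibliography}{10}

\bibitem{Huang}
G.~Huang. Focused width in adversarial fake detection: a separation. arXiv:2607.05379, 2026.

\bibitem{KMP}
K.~A. Khudiakova, J.~Maas and F.~Pedrotti. $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model. arXiv:2402.04151, 2024.

\bibitem{MPV}
S.~Mendelson, G.~Paouris and R.~Vershynin. Can we spot a fake? arXiv:2410.18880, 2024.

\bibitem{MR}
D.~Micciancio and O.~Regev. Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM J. Comput.}, 37:267--302, 2007.

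\bibitem{Peikert}
C.~Peikert. An efficient and parallel Gaussian sampler for lattices. In \emph{CRYPTO 2010}, pages 80--97.

\bibitem{PW}
Y.~Polyanskiy and Y.~Wu. Application of the information-percolation method to reconstruction problems on graphs. \emph{Math. Stat. Learn.}, 2:1--24, 2019.

\bibitem{Roth}
K.~F. Roth. Rational approximations to algebraic numbers. \emph{Mathematika}, 2:1--20, 1955.

\bibitem{Smirnov}
G.~Smirnov. Detecting adversarial attacks on random samples. arXiv:2408.06166, 2024.

\bibitem{TroppSub}
J.~A. Tropp. Norms of random submatrices and sparse approximation. \emph{C. R. Math. Acad. Sci. Paris}, 346:1271--1274, 2008.

\bibitem{Tropp}
J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8:1--230, 2015.

\end{thebibliography}

\end{document}
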